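\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\vac}{\mathrm{vac}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\sgn}{sgn}

\title{Continuous-Variable Hamiltonian Learning at the Heisenberg Limit:\\
A Short Proof via Signed Displacements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bosonic Hamiltonian of finite order has finitely many coefficients but
generates dynamics in infinite dimensions. A theorem of Huang, Zhang and Luo
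states that these coefficients can be learned at the Heisenberg limit,
robustly against state preparation and measurement (SPAM) errors, and with a
smaller error bound than simultaneous multi-mode recovery. We give a short,
self-contained proof. Displacements are sampled according to interpolation
weights, and the sign of each weight selects an arm of an interferometer.
Each real coefficient then becomes the frequency of one qubit, and all three
assertions are read off from the $\ell_1$ norm of the weights. The only
dynamical estimate is the variance of a sample mean. The proof needs no
effective Hamiltonian, adiabatic theorem, covariance propagation or Markov
brothers' inequality.
\end{abstract}

\section{Introduction}

Calibrating a continuous-variable (CV) device means determining the
coefficients of a polynomial in creation and annihilation operators. The
benchmark is the Heisenberg limit, at which precision $\epsilon$ costs total
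evolution time $\mathcal O(1/\epsilon)$. Huang, Zhang and Luo
\cite[Theorem~4.1]{HZL} state that this limit is attainable for every finite
order and any number of modes, together with guarantees on statistical
efficiency and SPAM errors. Their protocol is called Displacement-Random
Unitary Transformation (D-RUT).

Both D-RUT and the earlier protocol of M\"obus et al.\ \cite{Mobus} replace
the true dynamics by that of an effective Hamiltonian, estimate the
coherent-state energy $C(\beta)=\bra\beta H\ket\beta$ at many points, and
invert the resulting linear system. The first step requires an approximation
theorem for unbounded generators. The last requires each kind of error to be
followed through the inversion.

We avoid both tasks. A real coefficient $h$ is a finite sum
$\sum_\beta v(\beta)C(\beta)$ with explicit weights, and we let the
experiment form this sum. An ancilla qubit precesses at frequency
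\[
  \omega=h/\|v\|_1 ,
\]
so it suffices to estimate one frequency and multiply by $\|v\|_1$. The paper
contributes the following.

\begin{itemize}
\item \textbf{A scalar analysis of the dynamics.} The averaged vacuum
amplitude of our circuit is exactly the characteristic function of a sample
mean. This gives an explicit error bound for finitely many pulses, for every
self-adjoint realization of the Hamiltonian.
\item \textbf{One quantity for three guarantees.} The norm $\|v\|_1$
determines the evolution time, the advantage over simultaneous recovery, and
the amplification of displacement errors.
\item \textbf{An elementary and complete proof.} We use the spectral theorem,
Lagrange interpolation and Hoeffding's inequality. The phase estimation step
is proved here too, by a telescoping sum.
\end{itemize}

\section{Related Work}

Huang, Tong, Fang and Su \cite{HTFS} reached the Heisenberg limit for
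many-qubit Hamiltonians by inserting random unitaries into the evolution. Li
et al.\ \cite{Li} brought this approach to Bose--Hubbard-type models, using
random phase rotations. More recently, Shin and Tong \cite{ShinTong} obtained
energy differences with long evolution steps, for qubit Hamiltonians of
bounded norm.

For bosonic Hamiltonians of arbitrary finite order, the closest works are
\cite{Mobus} and \cite{HZL}. The former confines the dynamics by engineered
dissipation and proves an adiabatic theorem for unbounded Lindbladians. The
latter combines displacements with random phase rotations. It states the
convergence of its pulse sequence and illustrates it numerically, without an
error bound. We take this pulse sequence from \cite{HZL}, along with the idea
of leaving spectator modes undisplaced. We take conditional displacements
from \cite{Mobus}, and our weights are its radial interpolation and angular
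Fourier transform written as one formula.

The other ingredients also have precedents. Abbasgholinejad et al.\
\cite{Abbas} encode a linear function of parameters in a single phase by
sending positive and negative weights to the two halves of a superposition,
at a cost given by an $\ell_1$ norm. Odake et al.\ \cite{Odake} isolate one
Pauli coefficient by a randomized transformation of the dynamics. Our scalar
identity is a randomized form of the rank-one Zeno product formula
\cite[Section~7]{Facchi}; see \cite{Hahn} for the relation between random
pulses and the Zeno effect. The sampling schedule for phase estimation is due
to Higgins et al.\ \cite{Higgins} and was analyzed further in
\cite{Kimmel,Belliardo}. Our contribution is the short proof that results
from combining these ideas.

\section{Preliminary}

Consider $N$ modes with annihilation operators $b_1,\dots,b_N$. In
multi-index notation the model of \cite{HZL} is
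\begin{equation}\label{eq:H}
  H=\sum_{0<|p|+|q|\le d} g_{pq}\,(b^\dagger)^p b^q,
  \qquad p,q\in\mathbb N_0^N,\qquad g_{qp}=\overline{g_{pq}} .
\end{equation}
Each monomial is listed once, and the unobservable constant term is omitted.
Let $M$ be the number of terms. As usual in frequency estimation, a bound
$|g_{pq}|\le g_{\max}$ is known. The operator $H$ may be any self-adjoint
extension of \eqref{eq:H} from the span of the Fock states.

The \emph{support} of $g_{pq}$ is $S=\{\zeta:p_\zeta+q_\zeta>0\}$, so
$|S|\le d$. A \emph{target} $h$ is one of the real numbers
$\operatorname{Re}g_{pq}$ or, for $p\ne q$, $\operatorname{Im}g_{pq}$. The
root-mean-square error (RMSE) of an estimate $\hat h$ is $\rms{\hat h-h}$,
where $\rms Z=(\E|Z|^2)^{1/2}$.

The learner may apply $e^{-iHt}$ at cost $t>0$. It never needs a controlled
or inverse version of this evolution. It also uses the vacuum, the rotations
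$U(\theta)=\exp(-i\theta\sum_\zeta b_\zeta^\dagger b_\zeta)$, and
displacements $D(\beta)$, $\beta\in\mathbb C^N$, conditioned on an ancilla
qubit.

Fix distinct radii $r_0,\dots,r_d\in[r_{\min},r_{\max}]$ with $r_{\min}>0$.
The Chebyshev nodes of \cite{HZL,Mobus} are one possible choice. Put
$R=r_{\max}+1$ and $\Omega=\{\beta:\|\beta\|_\infty\le R\}$. For
$\beta\in\Omega$, the coherent state $\ket\beta=D(\beta)\ket\vac$ satisfies
(Appendix~\ref{app:C})
\begin{equation}\label{eq:C}
  C(\beta):=\bra\beta H\ket\beta=\sum_{p,q}g_{pq}\,\bar\beta^p\beta^q,
  \qquad
  \|H\ket\beta\|\le\Lambda:=g_{\max}M(R+\sqrt d)^d .
\end{equation}
Thus $C$ is real, $C(0)=0$, and $|C|\le\Lambda$ on $\Omega$. Its Lipschitz
constant on $\Omega$ for the norm $\|\cdot\|_\infty$ is
$L_C\le g_{\max}MdR^{d-1}$.

Shots are independent, and we allow two kinds of SPAM error.
\begin{itemize}
\item \emph{Displacement error $\delta$.} A requested displacement $\beta$ is
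replaced, in a pulse and its inverse, by $\tilde\beta$ with
$\|\tilde\beta-\beta\|_\infty\le\delta$. Here $\tilde\beta$ is either a fixed
function of $\beta$, which is the model of \cite[Appendix~C]{HZL}, or is
drawn afresh at each step from a fixed law depending on $\beta$.
\item \emph{Preparation and readout error $s$.} The trace distance of the
initial state from the ideal one, plus the worst-case total variation error
of the final measurement, is at most $s$.
\end{itemize}

\section{Main Results}

The following is a quantitative form of \cite[Theorem~4.1]{HZL}. Write
\[
  \gamma=\frac{r_{\max}+r_{\min}}{r_{\max}-r_{\min}}>1 .
\]

\begin{theorem}\label{thm:main}
There are an absolute constant $c$ and a protocol that, for every Hamiltonian
\eqref{eq:H}, every target $h$ and every $\eta>0$, uses evolution time at
most $c/\eta$ and returns $\hat h$ with
\begin{equation}\label{eq:main}
  \rms{\hat h-h}\le A_h\,\eta .
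\end{equation}
The number $A_h>0$ is bounded in terms of $d$ and the radii alone. Moreover:
\begin{enumerate}
\item \textbf{Heisenberg-limited scaling.} All coefficients are learned to
RMSE $\epsilon$ in total evolution time
$T\le\sqrt2\,c\sum_hA_h/\epsilon=\mathcal O(\epsilon^{-1})$.
\item \textbf{Statistical efficiency.} Recovery is hierarchical: only the
modes in the support $S$ of $h$ are displaced. The simultaneous scheme of
\cite{Mobus}, run on the same radii with responses accurate to $\eta$, has
worst-case error at least $\gamma^{N-|S|}A_h\eta$. Hence \eqref{eq:main} is
at most every worst-case bound for that scheme, and is strictly smaller
whenever $|S|<N$.
\item \textbf{Robustness.} With preparation and readout error $s\le1/16$ and
displacement error $\delta\le1$, the same protocol gives
$\rms{\hat h-h}\le A_h(\eta+L_C\delta)$.
\end{enumerate}
\end{theorem}

The comparison in \cite[Appendix~D]{HZL} likewise uses common sampling
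intervals and a common input accuracy, and is strict when $|S|<N$. To obtain
RMSE $\epsilon$ in the Euclidean norm of the whole coefficient vector,
replace $\epsilon$ by $\epsilon/\sqrt M$.

Section~\ref{sec:single} shows how to measure any real linear combination of
values of $C$ as one frequency. Section~\ref{sec:multi} chooses the
combination and proves \eqref{eq:main} and item~1. Items~3 and~2 are proved
in Appendices~\ref{app:spam} and~\ref{app:compare}. The first-quantized
result \cite[Theorem~4.2]{HZL} follows by a change of basis.

\begin{corollary}\label{cor:first}
Let $H$ be a symmetrized polynomial of order $d$ in positions and momenta,
without constant term and with a known bound on its real coefficients. In any
fixed reference frame, these coefficients can be learned to RMSE $\epsilon$
in time $\mathcal O(\epsilon^{-1})$. SPAM errors as in item~3 add
$\mathcal O(\delta)$ to the RMSE.
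\end{corollary}

Table~\ref{tab:compare} compares the ingredients of the three arguments.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the arguments for arbitrary finite order.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Step & M\"obus et al.\ \cite{Mobus} & D-RUT \cite{HZL} & This paper\\
\midrule
Dynamics & adiabatic theorem & Trotter limit (stated) & variance of a mean\\
Coefficient error & extrapolation bounds & two covariance maps
  & multiply by $\|v\|_1$\\
Displacement error & --- & pseudoinverse bound & multiply by $\|v\|_1$\\
Efficiency & --- & Markov brothers' inequality & one linear polynomial\\
\bottomrule
\end{tabular}
\end{table}

\section{Learning a Single-Mode Hamiltonian via Signed Displacements}
\label{sec:single}

Let $v$ be a nonzero, finitely supported real function on $\Omega$.
Algorithm~\ref{alg} estimates $\sum_\beta v(\beta)C(\beta)$. Its analysis in
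the next two subsections holds for every $N$. The third subsection supplies
the weights for one mode.

\begin{algorithm}[ht]
\caption{Learning one linear combination of responses.}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} weights $v$, accuracy $\eta$.
\FOR{each shot, of duration $t$, requested by Lemma~\ref{lem:rpe}}
  \STATE Prepare $\ket+\otimes\ket\vac$ and set
  $L=\lceil(16\Lambda t)^2\rceil$.
  \FOR{$L$ independent steps}
    \STATE Draw $B=\beta$ with probability $|v(\beta)|/\|v\|_1$, and draw
    $\theta$ uniformly from $[0,2\pi]$.
    \STATE Set $(B^0,B^1)=(B,0)$ if $v(B)>0$, and $(B^0,B^1)=(0,B)$
    otherwise.
    \STATE Apply $U(\theta)\,V^\dagger e^{-iHt/L}\,V$, where
    $V=\ket0\bra0\otimes D(B^0)+\ket1\bra1\otimes D(B^1)$.
  \ENDFOR
  \STATE Measure $\sigma_x$ or $\sigma_y$ on the ancilla, as requested.
\ENDFOR
\STATE \textbf{Return} $\|v\|_1\,\hat\omega$, where $\hat\omega$ is the
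estimate of Lemma~\ref{lem:rpe}.
\end{algorithmic}
\end{algorithm}

\subsection{The Signed Displacement Method}

We first follow one arm of the interferometer, that is, one basis state of
the ancilla.

\begin{lemma}\label{lem:mean}
Let $B_1,\dots,B_L$ be independent copies of any random point $B\in\Omega$,
and put $\mu=\E\,C(B)$. Let $\theta_1,\dots,\theta_L$ be uniform angles,
independent of each other and of the $B_j$. Set
\[
  W=F_L\cdots F_1,\qquad
  F_j=U(\theta_j)\,D(B_j)^\dagger e^{-iHt/L}D(B_j).
\]
Then $\E\,\big\|W\ket\vac-e^{-it\mu}\ket\vac\big\|^2\le t^2\Lambda^2/L$.
\end{lemma}

\begin{proof}
Define a real random variable $\xi$ by drawing $B$ and then sampling the
spectral measure of $H$ in the state $\ket B$. By \eqref{eq:C},
$\E\,\xi=\mu$ and $\E\,\xi^2\le\Lambda^2$. In the Fock basis one sees that
$\E\,U(\theta)=\ket\vac\bra\vac$. Therefore
\[
  \E\,F_j\ket\vac=\big(\E\,\bra Be^{-iHt/L}\ket B\big)\ket\vac
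  =\big(\E\,e^{-it\xi/L}\big)\ket\vac .
\]
Let $\bar\xi$ be the mean of $L$ independent copies of $\xi$. Since the $F_j$
are independent,
\[
  \E\,W\ket\vac=\big(\E\,e^{-it\xi/L}\big)^L\ket\vac
  =\big(\E\,e^{-it\bar\xi}\big)\ket\vac .
\]
As $W$ is unitary, the quantity to be bounded equals
\[
  2-2\,\E\cos\big(t(\bar\xi-\mu)\big)
  \le t^2\operatorname{Var}\bar\xi\le t^2\Lambda^2/L .\qedhere
\]
\end{proof}

\subsection{Measurement via Robust Phase Estimation}

A shot of Algorithm~\ref{alg} ends in the state
$(\ket0\,W_0\ket\vac+\ket1\,W_1\ket\vac)/\sqrt2$, where $W_a$ is the operator
of Lemma~\ref{lem:mean} for the random point $B^a$. Let $\mu_a=\E\,C(B^a)$.
Since $C(0)=0$,
\begin{equation}\label{eq:omega}
  \omega:=\mu_0-\mu_1=\E\big[\sgn v(B)\,C(B)\big]
  =\frac1{\|v\|_1}\sum_\beta v(\beta)C(\beta),
  \qquad|\omega|\le\Lambda .
\end{equation}
Averaged over the pulses, the ancilla has
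$\langle\sigma_x\rangle+i\langle\sigma_y\rangle
=\E\,\bra\vac W_0^\dagger W_1\ket\vac$. Replace each unit vector
$W_a\ket\vac$ in turn by $e^{-it\mu_a}\ket\vac$. Lemma~\ref{lem:mean} and the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:signal}
  \big|\langle\sigma_x\rangle+i\langle\sigma_y\rangle-e^{i\omega t}\big|
  \le\frac{2t\Lambda}{\sqrt L}\le\frac18 .
\end{equation}
No independence between the two arms is needed. What remains is the following
classical fact, proved in Appendix~\ref{app:rpe}.

\begin{lemma}\label{lem:rpe}
Let $|\omega|\le\Lambda$. Suppose that for each $t>0$ one can draw
independent $\pm1$ outcomes of two kinds, at cost $t$ each, whose means are
within $1/4$ of $\cos\omega t$ and $\sin\omega t$ respectively. For every
$\eta>0$ there is an estimate with $\rms{\hat\omega-\omega}\le\eta$ and total
cost at most $c/\eta$, where $c=25000$. The sampling schedule depends only on
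$\Lambda$ and $\eta$.
\end{lemma}

Combining it with \eqref{eq:omega} and \eqref{eq:signal} gives the guarantee
for the algorithm.

\begin{proposition}\label{prop:functional}
Algorithm~\ref{alg} estimates $\sum_\beta v(\beta)C(\beta)$ with RMSE at most
$\|v\|_1\eta$, in evolution time at most $c/\eta$.
\end{proposition}

\subsection{Coefficient Recovery Strategy}

Let $\lambda_{n,k}$ be the coefficient of $r^n$ in the Lagrange polynomial
$\prod_{l\ne k}(r-r_l)/(r_k-r_l)$. For every polynomial $f$ of degree at most
$d$,
\begin{equation}\label{eq:lagrange}
  \sum_{k=0}^d\lambda_{n,k}f(r_k)=\text{the coefficient of $r^n$ in $f$}.
\end{equation}
For integers $p,q\ge0$ with $n=p+q\le d$, define weights on $\mathbb C$ by
\begin{equation}\label{eq:w}
  w_{pq}\big(r_ke^{i\pi u/(n+1)}\big)
  =\frac{\lambda_{n,k}}{n+1}\,e^{i\pi(p-q)u/(n+1)},
  \qquad0\le k\le d,\quad0\le u\le n,
\end{equation}
and by zero elsewhere. Their $\ell_1$ norm is
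$\kappa_n:=\sum_k|\lambda_{n,k}|$.

\begin{lemma}\label{lem:weights}
If $p'+q'\le d$, then
$\sum_zw_{pq}(z)\,\bar z^{p'}z^{q'}=\delta_{pp'}\delta_{qq'}$.
\end{lemma}

\begin{proof}
The sum factors into a sum over $k$ and an average over $u$. By
\eqref{eq:lagrange}, the first factor is $1$ if $p'+q'=n$ and $0$ otherwise.
When $p'+q'=n$, the second is
$\frac1{n+1}\sum_ue^{2\pi i(p-p')u/(n+1)}$. This equals $\delta_{pp'}$
because $|p-p'|\le n$.
\end{proof}

For one mode, therefore, $g_{pq}=\sum_zw_{pq}(z)C(z)$, and
Algorithm~\ref{alg} applies to the real and imaginary parts of $w_{pq}$.

\section{Learning Multi-Mode Hamiltonians}\label{sec:multi}

\subsection{Hierarchical Recovery Strategy}

\begin{proof}[Proof of \eqref{eq:main} and item~1 of Theorem~\ref{thm:main}]
Let $g_{pq}$ have support $S$. Put
\begin{equation}\label{eq:product}
  w(\beta)=\prod_{\zeta\in S}w_{p_\zeta q_\zeta}(\beta_\zeta)
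  \prod_{\nu\notin S}\mathbf 1[\beta_\nu=0].
\end{equation}
Sum \eqref{eq:C} against $w$. The indicators remove every monomial that
involves a mode outside $S$. Lemma~\ref{lem:weights}, applied in each mode of
$S$, then gives $\sum_\beta w(\beta)C(\beta)=g_{pq}$. Since $C$ is real,
\[
  h=\sum_\beta v_h(\beta)C(\beta),
\]
where $v_h=\operatorname{Re}w$ for $h=\operatorname{Re}g_{pq}$ and
$v_h=\operatorname{Im}w$ for $h=\operatorname{Im}g_{pq}$. This identity holds
for all values of the coefficients, so $v_h\ne0$.
Proposition~\ref{prop:functional} now gives \eqref{eq:main} with
\[
  A_h:=\|v_h\|_1\le\prod_{\zeta\in S}\kappa_{p_\zeta+q_\zeta},
\]
a product of at most $d$ factors. Taking $\eta=\epsilon/(\sqrt2A_h)$ for each
target proves item~1.
\end{proof}

\subsection{Parallel Learning of Interaction Clusters}

Theorem~\ref{thm:main} makes no sparsity assumption. For sparse interactions,
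the coloring argument of \cite{HTFS,Li,Mobus} removes the dependence of $T$
on $N$.

\begin{corollary}
Suppose that the terms of $H$ belong to a known list in which each mode
occurs in at most $\Delta$ terms. With $\mathcal O(N)$ ancillas, every
coefficient is learned to RMSE $\epsilon$ in total time
$\mathcal O(\epsilon^{-1})$. The constants depend only on $d$, $\Delta$ and
the radii.
\end{corollary}

\begin{proof}
Join two listed targets if some listed term meets both of their supports.
This graph has degree at most $2(d\Delta)^2$, so $2(d\Delta)^2+1$ colors
suffice to color it properly. Within one color the supports are disjoint, and
$C$ is additive over displacements on these supports.

Run the experiments of one color together, with one ancilla per target. They
share the evolution, the rotations and the accuracy
$\eta=\epsilon/(\sqrt2\max_hA_h)$. All steps are diagonal in the ancillas'
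computational basis, so the state of one ancilla is an average over basis
strings of the others. For each string, Lemma~\ref{lem:mean} applies to both
arms, and the other targets contribute equally to $\mu_0$ and $\mu_1$. Thus
\eqref{eq:omega} and \eqref{eq:signal} hold for every ancilla, and each color
costs at most $c/\eta$.
\end{proof}

\section{Learning First-Quantized Hamiltonians}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
The Hamiltonian has the form
\[
  H=\sum_{0<|j|+|k|\le d}G_{jk}\prod_\zeta\tfrac12
  \big(\hat x_\zeta^{j_\zeta}\hat p_\zeta^{k_\zeta}
  +\hat p_\zeta^{k_\zeta}\hat x_\zeta^{j_\zeta}\big).
\]
In a reference frame $(m_0,\omega_0)$ with $\hbar=1$, substitute
$\hat x=(b+b^\dagger)/\sqrt{2m_0\omega_0}$ and
$\hat p=i\sqrt{m_0\omega_0/2}\,(b^\dagger-b)$ in each mode. Normal ordering
gives \eqref{eq:H} plus a constant, which contributes only a global phase.

The real-linear map $G\mapsto g$ is injective. Indeed, reordering leaves the
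part of highest degree unchanged, and on that part the substitution is an
invertible linear change of variables. Each $G_{jk}$ is therefore a known
linear combination of targets. Apply Theorem~\ref{thm:main} and the triangle
inequality.
\end{proof}

\section{Conclusion}

Carrying out the interpolation inside the experiment turns each real
coefficient of a bosonic Hamiltonian into one qubit frequency. The learning
theorem then follows from the variance of a sample mean, a telescoping sum,
and the norm of an explicit weight vector. We have not optimized the constant
$c$ or the number of pulses, which is $\mathcal O(\Lambda^2/\eta^2)$ per
target.

\begin{thebibliography}{99}

\bibitem{HZL}
X.~Huang, L.~Zhang and D.~Luo.
Continuous variable Hamiltonian learning at Heisenberg limit via
displacement-random unitary transformation.
\emph{ICML}, PMLR 306, 2026. arXiv:2510.08419.

\bibitem{Mobus}
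T.~M\"obus, A.~Bluhm, T.~Gefen, Y.~Tong, A.~H.~Werner and C.~Rouz\'e.
Heisenberg-limited Hamiltonian learning continuous variable systems via
engineered dissipation. arXiv:2506.00606.

\bibitem{HTFS}
H.-Y.~Huang, Y.~Tong, D.~Fang and Y.~Su.
Learning many-body Hamiltonians with Heisenberg-limited scaling.
\emph{Phys.\ Rev.\ Lett.} 130, 200403, 2023.

\bibitem{Li}
H.~Li, Y.~Tong, H.~Ni, T.~Gefen and L.~Ying.
Heisenberg-limited Hamiltonian learning for interacting bosons.
arXiv:2307.04690.

\bibitem{ShinTong}
M.~Shin and Y.~Tong.
Hamiltonian learning and certification via eigenphase engineering.
arXiv:2609.26596.

\bibitem{Abbas}
E.~Abbasgholinejad, S.~R.~Muleady, J.~Bringewatt, A.~J.~Brady, Y.-X.~Wang,
A.~Fahimniya and A.~V.~Gorshkov.
Optimally learning functions in interacting quantum sensor networks.
arXiv:2510.06360.

\bibitem{Odake}
T.~Odake, H.~Kristj\'ansson, A.~Soeda and M.~Murao.
Higher-order quantum transformations of Hamiltonian dynamics.
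arXiv:2303.09788.

\bibitem{Facchi}
P.~Facchi and S.~Pascazio.
Quantum Zeno dynamics: mathematical and physical aspects.
arXiv:0903.3297.

\bibitem{Hahn}
A.~Hahn, D.~Burgarth and K.~Yuasa.
Unification of random dynamical decoupling and the quantum Zeno effect.
arXiv:2112.04242.

\bibitem{Higgins}
B.~L.~Higgins, D.~W.~Berry, S.~D.~Bartlett, M.~W.~Mitchell, H.~M.~Wiseman and
G.~J.~Pryde.
Demonstrating Heisenberg-limited unambiguous phase estimation without
adaptive measurements. \emph{New J.\ Phys.} 11, 073023, 2009.

\bibitem{Kimmel}
S.~Kimmel, G.~H.~Low and T.~J.~Yoder.
Robust calibration of a universal single-qubit gate set via robust phase
estimation. \emph{Phys.\ Rev.\ A} 92, 062315, 2015.

\bibitem{Belliardo}
F.~Belliardo and V.~Giovannetti.
Achieving Heisenberg scaling with maximally entangled states: an analytic
upper bound for the attainable root mean square error.
\emph{Phys.\ Rev.\ A} 102, 042613, 2020.

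\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J.\ Amer.\ Statist.\ Assoc.} 58, 13--30, 1963.

\end{thebibliography}

\appendix

\section{Derivation of the Response \texorpdfstring{$C(\beta)$}{C(beta)}}
\label{app:C}

The Fock coefficients of $\ket\beta$ decay faster than any power of the
occupation numbers. Its Fock truncations therefore converge in the graph norm
of \eqref{eq:H}. So $\ket\beta$ lies in the domain of every self-adjoint
extension, which acts on it by the polynomial \eqref{eq:H}. The formula for
$C$ follows from $b_\zeta\ket\beta=\beta_\zeta\ket\beta$. For the norm bound,
write
\[
  D(\beta)^\dagger(b^\dagger)^pb^q\ket\beta
  =\beta^q\,(b^\dagger+\bar\beta)^p\ket\vac .
\]
Each factor $b_\zeta^\dagger+\bar\beta_\zeta$ acts on a vector with fewer
than $d$ quanta, so it multiplies the norm by at most $\sqrt d+R$. Summing
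over the $M$ terms proves \eqref{eq:C}.

\section{Error Analysis of Phase Estimation}\label{app:rpe}

We use Hoeffding's inequality \cite{Hoeffding} in the following form: the
average of $m$ independent $\pm1$ variables differs from its expectation by
$1/4$ or more with probability at most $2e^{-m/32}$. The function $\Arg$
takes values in $(-\pi,\pi]$.

\begin{proof}[Proof of Lemma~\ref{lem:rpe}]
If $\eta\ge\Lambda$, return $0$. Otherwise let $K$ be the least integer with
$2^K\ge16\Lambda/\eta$. For $0\le j\le K$, draw $96(K-j+1)$ outcomes of each
kind at time $2^j/\Lambda$. The total cost is at most
\[
  \frac{192\cdot2^K}{\Lambda}\sum_{l\ge0}(l+1)2^{-l}
  =\frac{768\cdot2^K}{\Lambda}<\frac{768\cdot32}{\eta}<\frac c\eta .
\]
Let $z_j$ have the two averages as its real and imaginary parts, and replace
it by $1$ if it vanishes. Return $\hat\omega=\Lambda\hat\phi$, where
\begin{equation}\label{eq:estimator}
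  \hat\phi=\Arg z_0+\sum_{j=1}^K2^{-j}\Arg\big(z_j/z_{j-1}^2\big).
\end{equation}

Put $\phi=\omega/\Lambda\in[-1,1]$, and let
$\alpha_j=\Arg(z_je^{-i2^j\phi})$ be the angular error at level $j$. If both
averages differ from their expectations by less than $1/4$, then
$|z_j-e^{i2^j\phi}|<1/\sqrt2$, and so $|\alpha_j|<\pi/4$. Hence
\[
  \Pr\big(|\alpha_j|\ge\pi/4\big)\le4e^{-3(K-j+1)}\le\tfrac14\,16^{j-K}.
\]
There are integers $k_j\in\{-1,0,1\}$ such that
\[
  \Arg z_0=\phi+\alpha_0+2\pi k_0,\qquad
  \Arg\big(z_j/z_{j-1}^2\big)=\alpha_j-2\alpha_{j-1}+2\pi k_j .
\]
The integer $k_j$ vanishes when the angular errors in its equation have
modulus less than $\pi/4$. Thus $\Pr(k_j\ne0)\le16^{j-K}$, that is,
$\rms{k_j}\le4^{j-K}$. The sum \eqref{eq:estimator} telescopes to
\[
  \hat\phi-\phi=2^{-K}\alpha_K+2\pi\sum_{j=0}^K2^{-j}k_j .
\]
By the triangle inequality,
\[
  \rms{\hat\phi-\phi}\le\pi2^{-K}+2\pi\sum_{j=0}^K2^{j-2K}
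  \le5\pi\,2^{-K}\le\eta/\Lambda .\qedhere
\]
\end{proof}

\section{Robustness under SPAM Errors}\label{app:spam}

\begin{proof}[Proof of item~3 of Theorem~\ref{thm:main}]
The implemented displacements $\tilde B$ are still independent and
identically distributed, and they lie in $\Omega$ because $\delta\le1$. So
Lemma~\ref{lem:mean} applies, and \eqref{eq:signal} holds with $\omega$
replaced by
\[
  \tilde\omega=\E\big[\sgn v_h(B)\,C(\tilde B)\big],\qquad
  |\tilde\omega|\le\Lambda,\qquad|\tilde\omega-\omega|\le L_C\delta .
\]
Trace distance does not increase under a channel. Preparation and readout
errors therefore move the mean of a $\pm1$ outcome by at most $2s\le1/8$.
Together with \eqref{eq:signal}, this is within the tolerance $1/4$ of
Lemma~\ref{lem:rpe}. Hence $\rms{\hat\omega-\tilde\omega}\le\eta$ and
$\rms{\hat\omega-\omega}\le\eta+L_C\delta$. Multiply by $A_h$.
\end{proof}

\section{Comparative Analysis of Statistical Efficiency}\label{app:compare}

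The simultaneous scheme (\cite[Appendix~B.2]{Mobus}; see also
\cite[Appendix~D]{HZL}) applies radial interpolation and angular Fourier
inversion in all $N$ modes. Its weights are thus \eqref{eq:product} with each
indicator replaced by $w_{00}(\beta_\nu)$. Write $v_h^{\rm sim}$ for their
real or imaginary part. From measured responses $\hat C$, the scheme returns
$\sum_\beta v_h^{\rm sim}(\beta)\hat C(\beta)$, which equals $h$ when
$\hat C=C$.

\begin{proof}[Proof of item~2 of Theorem~\ref{thm:main}]
When the responses are accurate to $\eta$, the worst-case error is exactly
$\|v_h^{\rm sim}\|_1\eta$. It is attained at
$\hat C-C=\eta\sgn v_h^{\rm sim}$. The weights $w_{00}(r_k)=\lambda_{0,k}$
are real, so
\[
  \|v_h^{\rm sim}\|_1=\kappa_0^{N-|S|}A_h .
\]
Apply \eqref{eq:lagrange} with $n=0$ to
$f(r)=(r_{\max}+r_{\min}-2r)/(r_{\max}-r_{\min})$. Since $|f|\le1$ on
$[r_{\min},r_{\max}]$, we get $\kappa_0\ge f(0)=\gamma$.
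\end{proof}

The conclusion also holds under the following changes of convention.

\paragraph{Equal total time.}
Suppose that the simultaneous scheme spends time $t_\beta$ at node $\beta$,
with $\sum_\beta t_\beta=T$, and obtains accuracy $c/t_\beta$ from
Lemma~\ref{lem:rpe}. Whether these errors are added linearly or in
quadrature, the resulting bound is at least
\[
  \max_\beta\frac{c\,|v_h^{\rm sim}(\beta)|}{t_\beta}
  \ge\frac{c\,\|v_h^{\rm sim}\|_1}T\ge\gamma^{N-|S|}\,\frac{cA_h}T .
\]
With time $T$ devoted to $h$, our bound is $cA_h/T$.

\paragraph{Uniform input error.}
In \cite[Appendix~D]{HZL}, the input error is the supremum of the radial
error polynomial over the sampling box. Given such a polynomial in the
variables of $S$, multiply it by one copy of $f$ in each remaining variable.
The supremum is unchanged, while each original coefficient is multiplied by
$\gamma^{N-|S|}$. So the worst-case error of simultaneous recovery is again
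at least $\gamma^{N-|S|}$ times that of recovery restricted to $S$. This
compares the worst-case errors themselves, whereas the ratio computed in
\cite{HZL} is between two upper bounds.

\paragraph{Mode-dependent grids.}
If each mode has its own interval and its own positive degree bound, the same
proofs give $\prod_{\nu\notin S}\gamma_\nu$ in place of $\gamma^{N-|S|}$.

\end{document}
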